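# Prime labels and random rounding for symmetric network approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks whose samples interact only through batch averages can approximate every continuous symmetric function of a batch (Lucas et al., 2018). The usual proofs combine a general density theorem, a result on symmetric polynomials or on separation of measures, and the approximation theorem for ordinary networks. We give a short proof that needs none of these. We round the samples independently at random to a finite grid, and label the grid points with primes. The target function becomes a polynomial in the product of the labels, and the expectation of each monomial factorizes over the batch. The resulting formula is a network. The argument covers every batch size, every dimension and every continuous sigmoid.

## 1. Introduction

A statistic of a batch should not depend on how its samples are numbered. Lucas et al. (2018) build this constraint into the discriminator of a generative adversarial network, by stacking layers that see one sample together with the batch average. Their main theorem says that nothing else is lost: such networks are dense in the continuous permutation invariant functions.

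The difficulty is to recover an arbitrary interaction between many vectors from averages of functions of one vector. When samples take finitely many values, this is easy. If each value is labeled with a different prime, the product of the labels determines the batch up to order, and its logarithm is a sum over the batch.

A naive extension to real samples would round each of them to the nearest point of a grid. This fails, because rounding is discontinuous and networks cannot approximate it uniformly. Instead, we round *at random*, with probabilities that vary continuously, and take the expectation. If the roundings are *independent*, products over the batch remain products over the batch.

This note makes two contributions:

- We approximate any continuous symmetric function by an explicit combination of products $g(x_1)\cdots g(x_B)$ with $g>0$. The only algebra involved is unique factorization and interpolation in one variable.
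- We read this formula as a network with four hidden layers. This proves the theorem of Lucas et al. in full, without citing any approximation theorem.

## 2. Related work

Most proofs go through polynomials. Zaheer et al. (2017) treat scalar samples with the fundamental theorem of symmetric polynomials. For vector samples, Lucas et al. (2018) show that the closure of their networks is an algebra, then prove by induction that batch averages generate all symmetric polynomials. Yarotsky (2018) uses Weyl's polarization theorem, and Segol & Lipman (2020) use multisymmetric power sums. Our proof uses no symmetric polynomials.

Other proofs go through separation. Pevný & Kovařík (2019) apply the Stone–Weierstrass theorem on a compact set of probability measures, and use the multivariate approximation theorem for ordinary networks both before and after averaging. Theirs is the shortest earlier argument we know. Amir et al. (2023) deduce universality from injective neural embeddings of multisets. For ordinary networks, Monico (2024) replaces the general theorems by three elementary separation lemmas and an argument by contradiction. We need no separation step, since we write down the approximant.

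The closest work is that of Han et al. (2019), who also reach a combination of products over the batch, written as exponentials of sums of logarithms. They symmetrize monomials or indicators of grid cells, obtain permanents, and expand these by Ryser's formula. The first variant relies on the Weierstrass theorem. The second tracks repeated cells and yields discontinuous features, whose smoothing is left to a remark. In our approach there are no permanents, repeated samples need no special treatment, and the features are continuous and positive from the start.

Each of our ingredients is classical. The prime code is Gödel numbering, which Wagstaff et al. (2019) use for multisets over a countable universe. They stress that such codes are discontinuous. Lemma 1 is a form of the fact that tensor powers span the symmetric tensors, which also underlies the signed de Finetti theorem (Kerns & Székely, 2006). Approximating a function by its expectation at a random grid point goes back to Bernstein (1912). The staircase in Lemma 3 is standard (e.g. Chen et al., 1992), and Lucas et al. already multiply through $\exp$ and $\log$. What we have not seen elsewhere is the combination of the prime code with independent rounding.

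## 3. Sigmoid networks on batches

### 3.1. Specifying the architecture

A batch is $x=(x_1,\dots,x_B)\in\mathbb R^{B\times k}$, and its average is $\rho(x)=\frac1B\sum_b x_b$. A function of $x$ is *symmetric*, or permutation invariant, if reordering the $x_b$ leaves it unchanged.

Following Eqs. (10)–(12) of Lucas et al. (2018), a *layer* is a map

$$\phi(x)_b=\mu\big(\beta+x_b\Lambda+\rho(x)\Gamma\big), \tag{1}$$

where $\beta$ is a vector, $\Lambda$ and $\Gamma$ are matrices, and the continuous nonlinearity $\mu:\mathbb R\to\mathbb R$ acts on each coordinate. A *network* is a composition $\rho\circ\phi_p\circ\dots\circ\phi_0$ in which the output layer $\phi_p$ has $\mu=\mathrm{id}$. The other layers are *hidden*. Layers commute with reordering, so every network is symmetric.

Fix a *sigmoid* $\sigma$, that is, a continuous function with limits $0$ at $-\infty$ and $1$ at $+\infty$. A *sigmoid network* has $\mu=\sigma$ in all hidden layers. Any other two distinct finite limits, as for $\tanh$, reduce to this case by an affine change that the next layer absorbs.

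### 3.2. Four hidden layers approximate every continuous symmetric function

The following is Theorem 1 of Lucas et al. (Theorem 2 of their supplement), with a bound on the depth added.

**Theorem 1.** *Let $f:\mathbb R^{B\times k}\to\mathbb R^L$ be continuous and symmetric, let $K\subset\mathbb R^{B\times k}$ be compact, and let $\varepsilon>0$. Some sigmoid network with four hidden layers is within $\varepsilon$ of $f$ everywhere on $K$.*

Section 5 contains the complete proof. It rests on one computation. Let $Y_b$ be a random grid point close to $x_b$, drawn independently for each $b$, and let $q(Y_b)$ be its prime label. Then

$$f(x)\;\approx\;\mathbb E\,f(Y)\;=\;\mathbb E\sum_r c_r\Big(\prod_b q(Y_b)\Big)^r\;=\;\sum_r c_r\prod_b \mathbb E\big[q(Y_b)^r\big].$$

The three steps are uniform continuity, Lagrange interpolation and independence. Each factor on the right is a positive function of a single sample, so each product is the exponential of a batch average. It then remains to replace a few functions of one real variable by sums of sigmoids.

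### 3.3. Comparison with earlier proofs

*Table 1.* Results used on the way to Theorem 1. UAT is the multivariate universal approximation theorem for ordinary networks.

| Proof | Density | Symmetry | Passage to networks |
|---|---|---|---|
| Lucas et al. | Weierstrass | generators of symmetric polynomials | UAT, closure lemmas |
| Yarotsky | Weierstrass | Weyl's theorem, power sums | UAT |
| Han et al. | Weierstrass, or a grid | Ryser's formula | requires UAT in addition |
| Pevný & Kovařík | Stone–Weierstrass on measures | separation of measures | UAT |
| This note | uniform continuity | primes, Lagrange interpolation | a staircase in one variable |

The earlier proofs take the UAT for granted. A reader who does the same needs only Lemmas 1 and 2, a few lines each, in place of both the density theorem and the symmetry argument. Lemma 3 removes the UAT as well.

## 4. Conclusion

Universality of batch-averaging networks follows from two observations: on a finite set, a symmetric function is a polynomial in one product over the batch, and independent rounding carries this form over to real samples. The construction is explicit but uses very large weights, and we make no claim of efficiency. Approximation rates for ReLU networks are given by Siegel et al. (2026).

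## 5. Supplementary material

We prove Theorem 1. The first lemma treats a finite grid, the second extends the result to real samples, and the third converts nonlinearities into sigmoids.

Choose a cube $Q=[-M,M]^k$ with $K\subset Q^B$. By uniform continuity, there is $\delta>0$ such that, for $x,y\in Q^B$,

$$\max_b\|x_b-y_b\|_1\le2\delta\quad\Longrightarrow\quad\|f(x)-f(y)\|\le\varepsilon/2. \tag{2}$$

Choose a finite set $Z\subset Q$ that comes within $\ell^1$ distance $\delta$ of every point of $Q$. Label the points $z\in Z$ with distinct primes $q(z)$.

**Lemma 1.** *There are $c_0,\dots,c_R\in\mathbb R^L$ such that*

$$f(y)=\sum_{r=0}^R c_r\prod_{b=1}^B q(y_b)^r\qquad\text{for all } y\in Z^B.$$

*Proof.* By unique factorization, the integer $t=\prod_b q(y_b)$ determines $y$ up to order, and hence determines $f(y)$. Only finitely many $t$ occur, so Lagrange interpolation writes $f(y)$ as a polynomial $\sum_r c_rt^r$. ∎

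For $u\in Q$, $z\in Z$ and $0\le r\le R$, put

$$w_z(u)=\max\big(0,\;2-\|u-z\|_1/\delta\big),\qquad G_r(u)=\sum_{z\in Z}q(z)^r\,w_z(u).$$

By the choice of $Z$, some $w_z(u)$ is at least $1$. Therefore $G_r(u)\ge1$.

**Lemma 2.** *The function*

$$F(x)=\sum_{r=0}^R c_r\prod_{b=1}^B\frac{G_r(x_b)}{G_0(x_b)} \tag{3}$$

*is within $\varepsilon/2$ of $f$ on $Q^B$.*

*Proof.* Fix $x\in Q^B$. Draw $Y_1,\dots,Y_B\in Z$ independently, with $\mathbb P(Y_b=z)=w_z(x_b)/G_0(x_b)$. Then $\mathbb E[q(Y_b)^r]=G_r(x_b)/G_0(x_b)$, so Lemma 1 and independence give $\mathbb E f(Y)=F(x)$. With probability one, $\|Y_b-x_b\|_1<2\delta$ for all $b$. By (2), $\|\mathbb E f(Y)-f(x)\|\le\varepsilon/2$. ∎

**Lemma 3.** *Every network is a uniform limit on $K$ of sigmoid networks with the same number of layers.*

*Proof.* Let $h$ be continuous on a compact interval, and let $\eta>0$. Cut the interval at points $t_0<\dots<t_m$, endpoints included, so that $h$ varies by at most $\eta$ on each piece. Let $\tau_j$ be the midpoint of $[t_{j-1},t_j]$, and consider the staircase

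$$s(t)=h(t_0)+\sum_{j=1}^m\big(h(t_j)-h(t_{j-1})\big)\,\sigma\big(\lambda(t-\tau_j)\big).$$

As $\lambda\to\infty$, the sigmoids with $j<i$ tend to $1$ and those with $j>i$ tend to $0$, uniformly on $[t_{i-1},t_i]$. On that piece, $s$ without its $i$-th term thus tends uniformly to $h(t_{i-1})$, while the $i$-th term is bounded by $\eta\sup|\sigma|$. For large $\lambda$ we get $|s-h|\le(2+\sup|\sigma|)\,\eta$ on the whole interval.

Now replace each hidden nonlinearity $h$ of the network by a staircase $s_n$ within $1/n$ of $h$ on $[-n,n]$. Each hidden unit becomes an affine combination of sigmoid units of the form (1). The next layer absorbs this combination into its $\beta$, $\Lambda$ and $\Gamma$, because $\rho$ is linear. The result is a sigmoid network with the same number of layers.

Convergence follows layer by layer. Suppose the argument $v_n$ of a unit converges uniformly on $K$ to its original, bounded value $v$. For large $n$, both take values in a fixed compact interval $I$, and

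$$|s_n(v_n)-h(v)|\le\sup_I|s_n-h|+|h(v_n)-h(v)|\longrightarrow0$$

uniformly on $K$. Affine maps and $\rho$ preserve uniform convergence. ∎

*Proof of Theorem 1.* On $Q^B$, the function $F$ is computed exactly by the following network.

| Layer | Nonlinearity $\mu(t)$ | Features at batch index $b$ |
|---|---|---|
| 1 | $\lvert t\rvert$ | $\lvert x_{b,j}-z_j\rvert$, for $z\in Z$ and $1\le j\le k$ |
| 2 | $\max(0,t)$ | $w_z(x_b)$, for $z\in Z$ |
| 3 | $\log\max(1,t)$ | $\ell_{b,r}=\log G_r(x_b)$, for $0\le r\le R$ |
| 4 | $\exp t$ | $e_r=\exp\big(B\rho(\ell)_r-B\rho(\ell)_0\big)$, for $0\le r\le R$ |
| output | $t$ | $\sum_r c_re_r=F(x)$ |

Layer 4 has $\Lambda=0$, and the other layers have $\Gamma=0$. The output does not depend on $b$, so the final average leaves it unchanged. By Lemma 3, some sigmoid network with four hidden layers is within $\varepsilon/2$ of $F$ on $K$. By Lemma 2, it is within $\varepsilon$ of $f$. ∎

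## 6. Other details

The remarks below are not needed for Theorem 1.

### 6.1. Two hidden layers

Cybenko (1989, Theorem 2) proves that finite sums $\sum_j a_j\sigma(v_j\cdot u+\beta_j)$ are dense in the continuous functions on a cube. Write (3) as

$$F(x)=\sum_r c_r\exp\Big(\sum_b\log\frac{G_r}{G_0}(x_b)\Big),$$

and approximate each $\log(G_r/G_0)$ on $Q$ by such sums. This makes $F$ a uniform limit of networks with two hidden layers, whose nonlinearities are $\sigma$ and $\exp$. By Lemma 3, two hidden sigmoid layers therefore suffice in Theorem 1. This recovers the depth obtained by Yarotsky (2018) and by Pevný & Kovařík (2019).

### 6.2. A sigmoid on the raw input

The recursive definition in the supplement of Lucas et al. differs slightly from their main text: it applies $\sigma$ to the input before the first affine map. Density then requires $\sigma$ to be injective, and their proof does use $\sigma^{-1}$.

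This version follows too. Our proof uses $f$ only on $Q^B$, and the coordinatewise image $\sigma(Q)$ is again a compact cube. Apply the proof to the continuous symmetric function $f\circ\sigma^{-1}$ on $\sigma(Q)^B$, and feed the resulting network with $\sigma(x)$.
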